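# THE LAW OF THE ROBBINS–MONRO PROCESS WITHOUT A DERIVATIVE AT THE ROOT

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Chung [2] proved that the Robbins–Monro process is asymptotically normal, with convergence of moments, for certain regression functions $M$ having a positive derivative at the root $\theta$. We dispense with the derivative, for the scalar process with steps $a_n=cn^{-\gamma}$, $0<\gamma\le1$. Besides the usual sign and growth conditions, we assume that $M$ is continuous at $\theta$ and increases near $\theta$ up to a constant factor. The errors have uniformly integrable squares and a variance tending to $\sigma^2>0$ at $\theta$. We also assume either that $M$ is asymptotic at $\theta$ to a monotone function, or that the errors satisfy a density condition.

Let $U$ be the primitive of $M-M(\theta)$ that vanishes at $\theta$. We give a necessary and sufficient condition for the $n$th iterate to be approximated by the law with density proportional to $\exp\{-2U/(\sigma^2a_n)\}$. The approximation is in Kolmogorov distance under the first alternative and in total variation under the second. Under this condition we find all limit laws obtainable by scaling, and their domains of attraction. For $\gamma<1$, Chung's normal limit holds if and only if $U(x)\sim\alpha_1(x-\theta)^2/2$. The same criterion holds for $\gamma=1$ when $M$ lies, near $\theta$, between two lines with slopes exceeding $1/(2c)$. Under further assumptions the moments converge too.

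**2. Introduction.** After a translation, the equation to be solved is $M(x)=0$ and its root is $0$. The procedure of Robbins and Monro [1] starts from a constant $x_1$ and puts

$$x_{n+1}=x_n-a_n\{M(x_n)+\xi_n\},\qquad a_n=cn^{-\gamma},\quad c>0,\quad 0<\gamma\le1. \tag{1}$$

Given the past, $\xi_n$ has law $F_{x_n}$, where $F_x$ has mean $0$ and variance $\sigma^2(x)$.

Chung's Theorems 6 and 9 treat, respectively, bounded observations with $\gamma$ in a subinterval of $(\frac12,1)$, and a function $M$ between two lines with $\gamma=1$. Both assume $M'(0)=\alpha_1>0$. Hodges and Lehmann [3], Burkholder [4], Sacks [5] and Fabian [6] relaxed the other hypotheses for asymptotic normality but kept the linearization at the root. Major and Révész [7] studied small slopes.

The closest earlier work known to us is that of Kersting [8]. He obtained nonnormal limits for (1) from a limit theorem for recursions $X_{n+1}=X_n(1-a_n^2g(X_n))+a_nY_n$, with a fixed continuous $g$ and i.i.d. $Y_n$. For constant steps, nonnormal stationary limits are studied in [9]. Gibbs laws appear in [10], subject to hypotheses on stability and on a Stein equation. Minima that are flat to a given order are treated in [11], and drifts with one-sided directional derivatives in [12]. In these works the rescaled drift has a limit. Here it need not have one, and we decide when the rescaled iterate does.

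Konakov, Mammen and Huang [13] proved local limit theorems and total variation bounds, assuming two bounded derivatives of $M$ and error densities with five derivatives. Kong and Srikant [14] gave Wasserstein bounds for the normal approximation. Those results are multivariate and have rates. Ours are scalar and have no rates, but they allow $M$ to be discontinuous away from the root and require no smoothness of the error density.

We assume the following throughout.

ASSUMPTION (I). $M$ is Borel, $xM(x)>0$ for $x\ne0$, and $M(x)\to M(0)=0$ as $x\to0$. Moreover $|M(x)|\le K(1+|x|)$, and $\inf_{|x|\ge\delta}|M(x)|>0$ for every $\delta>0$.

ASSUMPTION (II). For some $\delta_0>0$ we have $|M(tx)|\le K|M(x)|$ whenever $0\le t\le1$ and $|x|\le\delta_0$.

ASSUMPTION (III). The function $y^2$ is uniformly integrable with respect to the laws $F_x$, and $\sigma^2(x)\to\sigma^2(0)=\sigma^2>0$ as $x\to0$.

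ASSUMPTION (IV). At least one of the following holds.

(IVa) $M(x)/M_0(x)\to1$ as $x\to0$, for some nondecreasing $M_0$.

(IVb) $F_0$ has a density, and $\sup_x\int|y|^pF_x(dy)<\infty$ for some $p>2$. As $x\to0$, we have $\|F_x-F_0\|\to0$ and $(\sigma^2(x)-\sigma^2)\log|M(x)|\to0$.

Here $\|\cdot\|$ is the total variation norm. Both (II) and (IVa) hold if $M$ is monotone, and also if $M'(0)>0$. Assumption (II) holds whenever $M(x)/x$ is bounded away from $0$ and $\infty$ near $0$. Given (III), (IVb) holds for i.i.d. errors with any density and a moment of order above two. We write $d$ for the Kolmogorov distance when working under (IVa), and for the total variation distance when working under (IVb).

The next assumption is used only for moments.

ASSUMPTION (V). $\sup_x\int|y|^rF_x(dy)<\infty$ for every $r>0$. If $\gamma=1$, then in addition either all $F_x$ are carried by one bounded interval, or $2c\inf_{x\neq0}M(x)/x>1$.

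Put $U(x)=\int_0^xM(u)\,du$. Define $w_\pm(t)>0$ by $U(\pm w_\pm(t))=t$, and let

$$w=\max(w_+,w_-),\qquad w_n=w(\sigma^2a_n/2),\qquad \rho_n=a_n\sqrt n,$$

$$\Pi_n(dx)=\text{const}\cdot\exp\{-2U(x)/(\sigma^2a_n)\}\,dx,$$

the constant making $\Pi_n$ a probability law. Our first case (Sec. 4) is

$$w_n/\rho_n\to0. \tag{A}$$

This always holds if $\gamma\le\frac12$. If $\gamma>\frac12$, put $q=2\gamma/(2\gamma-1)$. Then $\rho_n^q=c^{q-1}a_n$, so (A) is equivalent to $U(x)/|x|^q\to\infty$ as $x\to0$.

Under (A) we prove that $x_n=O_P(w_n)$ (Theorem 1) and that $d(\mathcal L(x_n),\Pi_n)\to0$ (Theorem 2, the main result). Condition (A) is also necessary for this approximation (Theorem 3). Theorem 4 lists the limit laws under (A), and its corollary gives the criterion for normality when $\gamma<1$.

Our second case (Sec. 5), disjoint from the first, is

$$\gamma=1,\qquad \frac1{2c}<\liminf_{x\to0}\frac{M(x)}x\le\limsup_{x\to0}\frac{M(x)}x<\infty. \tag{B}$$

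Theorem 5 gives the criterion for normality there. Section 6 contains examples, and Section 7 returns to Chung's theorems.

We use several classical devices: comparison of generators in the manner of Trotter and Stein, Lindeberg's replacement of summands, and Prokhorov's extraction of a smooth component from a convolution. The main point is that the comparison can be made uniformly over drifts that oscillate or become arbitrarily steep after rescaling. Formulas are numbered within sections, so that (3.2) means formula (2) of Section 3.

**3. Lemmas.** Multiplying the observations by $\sqrt2/\sigma$ and $c$ by $\sigma/\sqrt2$, we assume in all proofs that $\sigma^2=2$. We write $E_k$ for conditional expectation given $x_1,\dots,x_k$, and $C$ for constants independent of $n$. Inequalities are asserted for large indices. By (I) and (II) we may enlarge $K\ge1$ so that

$$|M(u)|\le K|M(x)|\quad\text{if $u$ lies between $0$ and $x$, and } |u|\le\delta_0. \tag{1}$$

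LEMMA 1. *Let $a$ be small and $w=w(a)$. Choose a sign for which $U(\pm w)=a$, and call the corresponding half-line the wide side. Then:*

(i) *$|M(x)|\ge a/(Kw)$ for $|x|\ge w$;*

(ii) *$|M(x)|\le2Ka/w$ for $x$ on the wide side with $|x|\le w/2$;*

(iii) *$w(ta)\le Ktw$ for $t\ge1$, and $a/w\to0$ as $a\to0$.*

PROOF. If $\pm x\ge w$, then $a\le U(\pm w)\le Kw|M(x)|$ by (1). For (ii), integrate (1) over the part of the wide side between $w/2$ and $w$. Integrating (i) gives the first part of (iii). The second follows from $a/w\le\sup_{|x|\le w}|M(x)|$. ∎

Put $g_n(x)=x-a_nM(x)$. Since $M^2\le C(1+xM)$, we have

$$g_n(x)^2\le x^2-(2-Ca_n)a_nxM(x)+Ca_n^2, \tag{2}$$

$$E_nx_{n+1}^2\le x_n^2-a_nx_nM(x_n)+Ca_n^2. \tag{3}$$

The maximal inequality for supermartingales then gives, for all $u,v>0$,

$$P\Big(\max_{m\le k\le n}|x_k|>v\Big)\le P(|x_m|>u)+\frac{u^2+C(n-m)a_m^2}{v^2}. \tag{4}$$

LEMMA 2. *Let $0<\mu\le\inf_{|x|\ge\ell}|M(x)|$, $m<n$ and $Ka_m\le1$. Then*

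$$|x_n|\le\max\Big\{\ell+(K+\mu)a_m,\ |x_m|-\frac\mu2\sum_{k=m}^{n-1}a_k\Big\}+S,$$

*where*

$$S=\max_{m\le j\le n}\Big\{\Big|\sum_{k=j}^{n-1}a_k\xi_k\Big|-\frac\mu2\sum_{k=j}^{n-1}a_k\Big\}.$$

PROOF. By symmetry it suffices to bound $x_n$ from above. If $x_k\ge\ell$ for all $m\le k<n$, sum the recursion from $m$. Otherwise let $j<n$ be the last index with $x_j<\ell$. Then $g_j(x_j)\le\ell+Ka_m$ by (I), and we sum the recursion from $j$, using $M(x_k)\ge\mu$ for $j<k<n$. ∎

We shall use Rio's inequality [15]: if $r\ge2$ and $E(Y\mid X)=0$, then
$$\|X+Y\|_r^2\le\|X\|_r^2+(r-1)\|Y\|_r^2.$$
We also use the Robbins–Siegmund theorem [16]: if $X_n,Y_n\ge0$ are adapted and $E_nX_{n+1}\le X_n-Y_n+d_n$ with summable constants $d_n\ge0$, then almost surely $X_n$ converges and $\sum Y_n<\infty$.

LEMMA 3. *Under (A) or (B), $x_n=O_P(\rho_n)$. If (V) also holds, then $\|x_n\|_r=O(\rho_n)$ for every $r$.*

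PROOF. There are $A>\frac12$ and $\epsilon>0$ such that

$$na_nM(x)/x\ge A\qquad\text{for }\rho_n\le|x|\le\epsilon n^{1-\gamma}. \tag{5}$$

Under (B) this is immediate. Under (A) with $\gamma>\frac12$, and for $\rho_n\le|x|\le\delta$, (1) gives

$$M(x)/x\ge U(x)/(Kx^2)\ge B|x|^{q-2}\ge B\rho_n^{q-2}=Bc^{q-1}/(na_n),$$

where $B$ is as large as we please if $\delta$ is small. If $\gamma\le\frac12$, this range of $x$ is empty for $\delta<c$. For $\delta\le|x|\le\epsilon n^{1-\gamma}$, the left side of (5) is at least $(c/\epsilon)\inf_{|x|\ge\delta}|M|$, which is large for small $\epsilon$. This proves (5).

Let $G_n=\{|x_n|\le\epsilon n^{1-\gamma}\}$ and $1<A'<2A$. By (2), (5) and $\rho_n^2=na_n^2$,

$$g_n(x_n)^2\le(1-A'1_{G_n}/n)\,x_n^2+Ca_n^2. \tag{6}$$

Since $\rho_{n+1}^2\ge(1-1/n)\rho_n^2$, induction shows that a nonnegative sequence with $u_{n+1}\le(1-A'/n)u_n+Ca_n^2$ is $O(\rho_n^2)$. This is a form of Chung's Lemma 1. By (6) it applies to $u_n=E[x_n^2;G_N\cap\dots\cap G_{n-1}]$ for each fixed large $N$.

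The first assertion therefore follows if $x_n/n^{1-\gamma}\to0$ almost surely. For $\gamma=1$ this follows from (3), (I) and the Robbins–Siegmund theorem. For $\gamma<1$ that theorem shows that $x_n^2/n^{2-2\gamma}$ converges, and (3) shows that its expectation tends to $0$.

Now assume (V), and let $r\ge2$. Rio's inequality and (6) give

$$\|x_{n+1}\|_r^2\le(1-A'/n)\|x_n\|_r^2+(A'/n)\|x_n1_{G_n^c}\|_r^2+Ca_n^2.$$

In particular $\|x_n\|_r^2\le Cn^{1-\gamma}$ for every $r$. By Hölder's inequality, it remains only to show that $P(G_n^c)$ decreases faster than every power of $n$. For $\gamma<1$ this is Markov's inequality. If $\gamma=1$ and $2c\inf M(x)/x>1$, we may take $\epsilon=\infty$.

Finally, suppose that $\gamma=1$ and the errors are bounded. Since $|g_k(x)|\le\max(|x|,Ka_k)$, we have $|x_m|\le C\log m$. Apply Lemma 2 with $\ell=\epsilon/2$ and $m=\lceil n^\kappa\rceil$. If $\kappa>0$ is small, the second entry in the maximum is negative. By the inequalities of Doob and Rio, $\|S\|_r\le C_rm^{-1/2}$. Hence $P(G_n^c)\le C_rn^{-\kappa r/2}$ for every $r\ge2$. ∎

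LEMMA 4. *Let $f$ range over a bounded subset of $C^3$, with supports in a fixed compact interval. If $s\to0$ and $h=a_k^2/s^2\to0$, then, uniformly in $f$ and in $z=x_k/s$,*

$$E_kf(x_{k+1}/s)-f(z)=h\{f''(z)-h^{-1/2}M(sz)f'(z)+o(1)\}.$$

PROOF. For $|x_k|\le1$, use Taylor's formula. The remainder has expectation $o(h)$ by (III), and $\sigma^2(sz)+M(sz)^2\to2$ on the support of $f$. For $|x_k|>1$ we have $|g_k(x_k)|\ge\frac12$. Then $f(x_{k+1}/s)\ne0$ requires $|\xi_k|\ge1/(4a_k)$, an event of probability $O(a_k^2)=o(h)$. ∎

The last lemma controls the modulus

$$\Delta_n(v)=\sup_{|u|\le v}\|\mathcal L(x_n+u)-\mathcal L(x_n)\|.$$

Assume (IVb), and fix $0<\kappa\le1$ with $2+\kappa<p$. Let $H_x$ be $F_x$ translated by $M(x)$. For an interval $I\subset[-1,1]$ put

$$\beta=\sup_I|M|,\qquad\omega=\beta^2+\sup_I|\sigma^2(x)-2|,\qquad\zeta=\sup_{x\in I}\int(1+|y|^{2+\kappa})\,|H_x-F_0|(dy).$$

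All three tend to $0$ as $I$ shrinks to $0$. For $\zeta$ this follows from the continuity of translation in $L^1$ and Hölder's inequality.

LEMMA 5. *Assume (IVb). Let $2\le N\le n/2$, and let $Q$ be the probability that $x_k\notin I$ for some $n-N\le k<n$. Then*

$$\Delta_n(v)\le C\Big\{\frac v{a_n\sqrt N}+e^{-N/C}+\beta\sqrt N+\omega\log N+\zeta+Q\Big\}.$$

PROOF. Put $m=n-N$ and $\lambda_k=a_k/a_n\in[1,2]$. Let $\eta_k$ be independent with law $F_0$, and let $S_j=\sum_{k=j}^{n-1}\lambda_k\eta_k$. We first show that, with $l=n-j\ge1$, the law of $S_j$ is the sum of a measure of mass at most $Ce^{-l/C}$ and a measure with a density $q_j$ satisfying

$$\|q_j^{(i)}\|_1\le Cl^{-i/2},\qquad i=1,2,3.$$

Truncate the density of $F_0$ to a bounded nonzero function. The convolution of two dilations of this function is jointly continuous in its argument and in the dilation factors, because dilation and translation are continuous in $L^2$. By compactness, every law $\mathcal L(\lambda\eta_1+\lambda'\eta_2)$ with $\lambda,\lambda'\in[1,2]$ therefore dominates a fixed positive multiple of some translate of one smooth density $\chi$. We may take $\chi$ to have finite Fisher information $J$.

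Group the summands in pairs, and write each pair as a mixture having this component. Outside an event of probability $Ce^{-l/C}$, at least $3l'$ pairs select it, where $l'=\lceil l/C\rceil$. Stam's inequality [17] bounds the Fisher information of $\chi^{*l'}$ by $J/l'$, so $\|(\chi^{*l'})'\|_1\le(J/l')^{1/2}$. Placing at most one derivative on each of three such factors proves the decomposition.

From time $m$ on, modify the chain by giving the observation the law $F_0$ whenever $x_k\notin I$. This changes $\mathcal L(x_n)$ by at most $2Q$. For $|\phi|\le1$ put $\phi_j(u)=E\phi(a_n(u-S_j))$. For the modified chain,

$$E\phi(x_n)-E\phi_m(x_m/a_n)=\sum_{k=m}^{n-1}E\Big[1_{\{x_k\in I\}}\int\phi_{k+1}(x_k/a_n-\lambda_ky)\,(H_{x_k}-F_0)(dy)\Big].$$

The last term is at most $\zeta$ in absolute value. In each other term put $l=n-k-1$, and expand the smooth part of $\phi_{k+1}$ to second order. The remainder is at most
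$$C\min(l^{-1}y^2,\,l^{-3/2}|y|^3)\le Cl^{-1-\kappa/2}|y|^{2+\kappa}.$$
So the term is bounded by

$$C\{\beta l^{-1/2}+\omega l^{-1}+\zeta l^{-1-\kappa/2}+\zeta e^{-l/C}\}.$$

Summing, we find that $\mathcal L(x_n)$ is within $C(\beta\sqrt N+\omega\log N+\zeta+Q)$ of $\mathcal L(x_m-a_nS_m)$. By the decomposition, a translation by $v$ changes the latter law by at most $C\{v/(a_n\sqrt N)+e^{-N/C}\}$. ∎

We draw three consequences, all under (IVb). First, suppose $x_n\to0$ in probability. Take $I=[-\delta,\delta]$, and let $n\to\infty$, then $\delta\to0$, then $N\to\infty$. This gives

$$\Delta_n(va_n)\to0\quad\text{for every fixed }v. \tag{7}$$

Second, let $s_n\to0$, $h=a_n^2/s_n^2\to0$, and $N=\lfloor t/h\rfloor\le n/2$ with $t\le1$ fixed. Suppose that $I\subset[-Bs_n,Bs_n]$ and $|M|\le B\sqrt h$ on $I$. Then $|\log|M||\ge\frac13\log N$ on $I$, so $\omega\log N\to0$ by (IVb). Hence

$$\limsup_n\Delta_n(vs_n)\le C\{v/\sqrt t+B\sqrt t+\limsup_nQ\}. \tag{8}$$

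Third, call $s_n$ a *smooth scale* if $\lim_{v\to0}\limsup_n\Delta_n(vs_n)=0$. Suppose $s_n$ is a smooth scale, and let $\pi_n$ be tight laws whose densities have derivatives bounded in $L^1$. If the Kolmogorov distance between $\mathcal L(x_n/s_n)$ and $\pi_n$ tends to $0$, so does the total variation distance. Indeed, convolution with the uniform law on $[0,v]$ changes both laws little when $v$ is small. The two resulting densities differ by at most $2/v$ times the Kolmogorov distance, and tightness completes the argument.

**4. First case.** Recall that (I)–(IV) are in force.

THEOREM 1. *Under (A), $x_n=O_P(w_n)$. If (V) also holds, then $\|x_n\|_r=O(w_n)$ for every $r$.*

PROOF. Use Lemma 2 with $m=\lceil n/2\rceil$, $\ell=w_n$ and $\mu=a_n/(Kw_n)$, as Lemma 1 permits. We have $\frac\mu2\sum_{k=m}^{n-1}a_k\ge\rho_n^2/(Cw_n)$. Since $u-t\le u^2/t$ for $t>0$,

$$|x_n|\le Cw_n(1+x_m^2/\rho_n^2)+S.$$

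Lemma 3 controls the first term.

Put $h=a_n^2/w_n^2$ and let $t\ge1$. Divide the values of $n-j$ into blocks at the points $2^it/h$, $i\ge0$. If $S>tw_n$, then for some $i$

$$\max_{j\ge m,\ n-j\le2^it/h}\Big|\sum_{k=j}^{n-1}a_k\xi_k\Big|\ge\frac{2^itw_n}{4K}.$$

The left side has $L^r$ norm at most $C_r(2^it)^{1/2}w_n$. This holds for $r=2$ always, and for all $r\ge2$ under (V). Summing over $i$ gives $P(S>tw_n)\le C_rt^{-r/2}$, which proves both assertions. ∎

We next examine the process shortly before time $n$. Let $s=s_n$ satisfy, possibly along a subsequence,

$$a_n/s\to0,\qquad s/\rho_n\to0,\qquad s\le w_n,\qquad\{x_k/s_n:\ n/2\le k\le n\}\text{ is tight}. \tag{1}$$

Under (A), $s=w_n$ qualifies, by Theorem 1 and Lemma 1. Fix $T,R\ge1$ and put

$$h=a_n^2/s^2,\qquad z_k=x_k/s,\qquad b(z)=h^{-1/2}M(sz),\qquad m=n-\lfloor T/h\rfloor.$$

Then $h\to0$, and $\lambda_k=a_k/a_n\to1$ uniformly for $m\le k\le n$. Let $\tau$ be the first $k\ge m$ with $|z_k|>R$, or $n$ if that is smaller. By (3.4), for fixed $T$,

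$$\lim_{R\to\infty}\limsup_nP(\tau<n)=0. \tag{2}$$

Let $f'$ be Lipschitz, and let $f''$ be any bounded Borel version of its derivative. For $m\le k<n$ and $|z_k|\le R$,

$$E_kf(z_{k+1})-f(z_k)=h\{f''-\lambda_kbf'+Df\}(z_k)+o(h)\|f''\|_\infty, \tag{3}$$

where

$$Df(z)=\int\!\!\int_0^1(1-u)\,y^2\{f''(z-u\sqrt h\,y)-f''(z)\}\,du\,F_{sz}(dy).$$

To verify (3), put $r(\delta)=f(z+\delta)-f(z)-\delta f'(z)$, and note that

$$|r(\delta)-r(\delta')|\le\|f''\|_\infty|\delta-\delta'|(|\delta|+|\delta'|).$$

So in $r$ we may replace the increment $-\lambda_k\sqrt h\,(M(x_k)+\xi_k)$ by $-\sqrt h\,\xi_k$, at an expected cost $o(h)\|f''\|_\infty$. Now use the integral form of Taylor's remainder and $\sigma^2(sz)\to2$.

Define the occupation measure
$$\nu(A)=h\sum_{k=m}^{n-1}P(z_k\in A,\ k<\tau).$$

LEMMA 6. *Under (1) there is a constant $C$, depending on $T$ and $R$, such that for every $\eta>0$*

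$$\int|b|\,d\nu\le C,\qquad\limsup_n\sup_u\nu([u-\eta,u+\eta])\le C\eta.$$

PROOF. Sum (3.3) up to $\tau$ on the event $G=\{|z_m|\le R\}$. This gives

$$E[z_\tau^2;G]+\int zb(z)\,d\nu\le R^2+CT.$$

On the wide side, $|b(z)|\le2K$ for $|z|\le\frac12$, by Lemma 1. So the integral of $|b|$ over the wide side is bounded. The identity

$$E[z_\tau-z_m;G]=-h\sum_k\lambda_kE[b(z_k);k<\tau]$$

then bounds the integral over the other side.

Next choose $f$ with $0\le f''\le1$ and $|f'|\le2\eta$, such that $f''=1$ on $[u-\eta,u+\eta]$ and $f''$ has Lipschitz constant $1/\eta$. By (III), $Df=o(1)$ uniformly. Summing (3) gives

$$\int f''\,d\nu\le2\eta\,E[|z_\tau-z_m|;G]+4\eta\int|b|\,d\nu+o(1).\qquad∎$$

Now take $s=w_n$. For $|z|>\delta_0/w_n$, redefine $b$ to equal its value at the nearer of the points $\pm\delta_0/w_n$. For large $n$ this changes nothing on any fixed interval. Put $\Phi(z)=\int_0^zb$, and let $\pi$ have density $e^{-\Phi}/Z$.

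By (3.1) and Lemma 1, $|b(u)|\le K|b(z)|$ for $u$ between $0$ and $z$, and $|b(z)|\ge1/K$ for $|z|\ge1$. Also $\Phi\le1$ on an interval of length one. Consequently

$$\Phi(z)\ge(|z|-1)/K,\qquad e^{-1}\le Z\le2+2K,\qquad\int|b|\,d\pi=2/Z. \tag{4}$$

The same bounds hold without the redefinition. Hence $\pi$ and the image of $\Pi_n$ under $x\mapsto x/w_n$ differ by $o(1)$ in total variation, even with polynomial weights. The first two bounds also show that $\|\Pi_k-\Pi_n\|\to0$ whenever $k/n\to1$.

For $B\ge2K$, let $I_B$ be the convex hull of $\{z:|z|\le B,\ |b(z)|\le B\}$. Its length is at least $\frac12$, and

$$|b|\le KB\ \text{ and }\ \Phi\le KB^2\ \text{ on }I_B,\qquad\pi(I_B^c)\le C/B. \tag{5}$$

Let $L$ be the self-adjoint operator in $L^2(\pi)$ associated with the Dirichlet form $\int f'^2d\pi$. The domain of the form consists of all locally absolutely continuous $f$ with $f,f'\in L^2(\pi)$. The semigroup $P_t=e^{tL}$ is Markovian and preserves $\pi$ (see [18]). In particular it contracts $L^\infty$. We always take continuous versions of functions in the domain of $L$.

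LEMMA 7. *Let $f$ be in the domain of $L$, with $\|Lf\|_\infty\le\Lambda$. Then $f''=Lf+bf'$ almost everywhere, and*

$$\|f'\|_\infty+\|bf'\|_\infty+\|f''\|_\infty\le C\Lambda. \tag{6}$$

*If also $0\le f\le1$, then $P_tf-\pi(f)\to0$ as $t\to\infty$, uniformly on compact intervals, uniformly in such $f$, and uniformly in $n$.*

PROOF. We have $(e^{-\Phi}f')'=e^{-\Phi}Lf$. The function $e^{-\Phi}f'$ and its derivative are integrable, so it vanishes at infinity. Thus for $z\ge0$

$$|f'(z)|\le\Lambda\int_z^\infty e^{\Phi(z)-\Phi(u)}du\le\Lambda\min\{1+K,\ K/|b(z)|\}.$$

The case $z\le0$ is symmetric, and (6) follows.

The bound (6) applies to $P_tf$ as well. By the spectral theorem, $\int((P_tf)')^2d\pi\le1/t$. So by (5) and Schwarz's inequality, $\int_{I_B}|(P_tf)'|\le C_Bt^{-1/2}$. If $B\ge R'$, then $|b|>B$ on $[-R',R']\setminus I_B$, and there $|(P_tf)'|\le C\Lambda/B$. Hence the oscillation of $P_tf$ on $[-R',R']$ is at most
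$$C_Bt^{-1/2}+C\Lambda R'/B.$$
Let $t\to\infty$ and then $B\to\infty$. The assertion follows, since $\pi(P_tf)=\pi(f)$, $0\le P_tf\le1$, and $\pi(|z|>R')\le Ce^{-R'/K}$. ∎

THEOREM 2. *Suppose that (I)–(IV) and (A) hold. Under (IVa),*

$$\sup_x|P(x_n\le x)-\Pi_n((-\infty,x])|\to0.$$

*Under (IVb),*

$$\|\mathcal L(x_n)-\Pi_n\|\to0.$$

*If (V) also holds, then $E(x_n/w_n)^r-\int(x/w_n)^r\,\Pi_n(dx)\to0$ for every positive integer $r$, and likewise for absolute moments of every positive order.*

PROOF. (i) *Test functions.* Fix $B$, $\eta<\frac14$, and a smooth nonzero $\psi_0\ge0$ supported in $[0,1]$. For $[u,u+\eta]\subset I_B$ put $\psi(z)=\psi_0((z-u)/\eta)$ and

$$f(z)=\int_{-\infty}^z\psi e^\Phi\Big/\int_{-\infty}^\infty\psi e^\Phi.$$

Then $1_{[u+\eta,\infty)}\le f\le1_{(u,\infty)}$, and $Lf=\psi'e^\Phi/\int\psi e^\Phi$. By (5), $\|Lf\|_\infty\le\Lambda$ for a constant $\Lambda$ depending only on $B$ and $\eta$. We shall prove that

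$$Ef(z_n)-\pi(f)\to0\quad\text{uniformly in }u. \tag{7}$$

The density of $\pi$ is at most $e$. So (7), (5) and monotonicity bound the Kolmogorov distance between $\mathcal L(z_n)$ and $\pi$ by $C(\eta+1/B)+o(1)$. Letting $\eta\to0$ and $B\to\infty$ then shows that this distance tends to $0$.

(ii) *Telescoping.* Fix $\epsilon>0$ and put $\bar f=\epsilon^{-1}\int_0^\epsilon P_tf\,dt$. Then $\pi(\bar f)=\pi(f)$, and

$$\|\bar f-f\|_\infty\le\epsilon\Lambda,\qquad\|L\bar f\|_\infty\le\Lambda,\qquad\|L^2\bar f\|_\infty\le2\Lambda/\epsilon.$$

It suffices to prove (7) for $\bar f$. Let $f_k=P_{(n-k)h}\bar f$, and take $f_k''=Lf_k+bf_k'$ at every point. By (6), the functions $f_k'$, $bf_k'$, $f_k''$ and $(Lf_k)'$ are bounded independently of $k,n,T,R$. Moreover $f_k-f_{k+1}=hLf_{k+1}+O(h^2)$ uniformly. Summing (3) up to $\tau$ gives

$$|E\bar f(z_n)-Ef_m(z_m)|\le P(\tau<n)+|\mathcal R_n|+o(1),$$

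where

$$\mathcal R_n=h\sum_{k=m}^{n-1}E[Df_{k+1}(z_k);\,k<\tau].$$

By Lemma 7 and the tightness in (1), $\limsup_n|Ef_m(z_m)-\pi(f)|$ is arbitrarily small when $T$ is large. In view of (2), it remains to show that

$$\limsup_n|\mathcal R_n|\le CT\limsup_nP(\tau<n), \tag{8}$$

with $C$ independent of $T$ and $R$.

(iii) *Proof of (8) under (IVb).* Define $D_0$ as $D$, with $F_0$ in place of $F_{sz}$. Since $\int y^2|F_x-F_0|(dy)\to0$ as $x\to0$, replacing $D$ by $D_0$ changes $\mathcal R_n$ by $o(1)$. Removing the restriction $k<\tau$ then costs at most $CT\,P(\tau<n)$. Finally,

$$|ED_0f_{k+1}(z_k)|\le C\int y^2\,\Delta_k(|y|a_k)\,F_0(dy).$$

This tends to $0$ as $k\to\infty$, by (3.7) and dominated convergence.

(iv) *Proof of (8) under (IVa).* Put $b_0(z)=h^{-1/2}M_0(sz)$. Since $bf_k'$ is bounded,
$$f_k''=Lf_k+b_0f_k'+o(1)\quad\text{on }[-R-1,R+1].$$
The functions $Lf_k$ and $f_k'$ are uniformly Lipschitz.

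Fix $B'\ge1$ and $\epsilon',\eta'\in(0,1)$. As $b_0$ is monotone, the set $\{|b_0|\le B'\}$ splits into at most $3B'/\epsilon'$ intervals, on each of which $b_0$ varies by at most $\epsilon'$. Suppose $z\in[-R,R]$ lies in one of them, farther than $\eta'$ from its ends. Then

$$|f_k''(z+v)-f_k''(z)|\le C\epsilon'+CB'|v|+o(1)\qquad(|v|\le\eta'),$$

and so $|Df_k(z)|\le C\epsilon'+o(1)$ by (III). By Lemma 6, the remaining points have $\nu$-measure at most $C/B'+CB'\eta'/\epsilon'+o(1)$, and $Df_k$ is bounded there. Let $n\to\infty$, and then in turn $\eta'\to0$, $\epsilon'\to0$ and $B'\to\infty$. We obtain $\mathcal R_n\to0$.

This proves the approximation in Kolmogorov distance under either alternative.

(v) *Total variation.* Assume (IVb). Apply (3.8) with $s_n=w_n$, $I=w_nI_B$ and $N=\lfloor t/h\rfloor$. Since $N=o(n)$, what we have just proved shows that $\mathcal L(z_{n-N})$ is within $o(1)$ of $\pi$ in Kolmogorov distance. So $z_{n-N}$ is farther than $\eta$ from $I_B^c$, except with probability $C(1/B+\eta)+o(1)$.

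Until it leaves $I_B$, the process accumulates a drift of at most $2KBt$ and a martingale of variance at most $Ct$. If $4KBt\le\eta$, Doob's inequality therefore gives

$$\limsup_n\Delta_n(vw_n)\le C\{v/\sqrt t+B\sqrt t+1/B+\eta+t/\eta^2\}.$$

Let in turn $v\to0$, $t\to0$, $\eta\to0$ and $B\to\infty$. Thus $w_n$ is a smooth scale. By (4), the last remark of Section 3 applies and gives convergence in total variation.

(vi) *Moments.* Under (V), Theorem 1 and (4) make every power of $|z|$ uniformly integrable under both $\mathcal L(z_n)$ and $\pi$. The moment assertions follow from the approximation of distribution functions. ∎

THEOREM 3. *Under (I)–(IV), the following are equivalent:*

(a) *condition (A);*

(b) *$x_n/\rho_n\to0$ in probability;*

(c) *$d(\mathcal L(x_n),\Pi_n)\to0$.*

PROOF. Theorems 1 and 2 show that (a) implies (b) and (c). Suppose (a) fails. Then $\gamma>\frac12$, and $w_n\ge\kappa\rho_n$ along a subsequence, for some $\kappa>0$. We work along that subsequence.

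If (b) holds, choose $s=\epsilon_n\rho_n$, with $\epsilon_n\to0$ so slowly that (1) holds and $x_k/s\to0$ in probability, uniformly for $n/2\le k\le n$. Take $T=1$ and $R$ large. By (2), $\liminf_n\nu([-\eta,\eta])\ge\frac12$ for every $\eta>0$. This contradicts Lemma 6.

Suppose that (c) holds. Fix a large $\Lambda$, and let $n'>n$ be the first index with $w_{n'}\le w_n/\Lambda$. By Lemma 1, $s=w_{n'}$ is at least $w_n/(2K\Lambda)$. Since $\gamma>\frac12$, the numbers $h_k=a_k^2/s^2$ satisfy
$$\sum_{k\ge n}h_k\le C\rho_n^2/s^2=O(1).$$
Passing to a further subsequence and using symmetry, we may suppose that the wide side at time $n'$ is the positive one.

Fix a smooth nonzero $f\ge0$ supported in $(0,\frac12)$. For $n\le k\le n'$, the function $b_k(z)=sM(sz)/a_k$ is at most $2K$ on the support of $f$. Hence $f''-b_kf'$ is uniformly bounded. Under (IVa) it is also within $o(1)$ of a function of uniformly bounded variation. Integration by parts shows that its mean is zero when $sz$ has law $\Pi_k$.

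By (c), therefore, $E(f''-b_kf')(x_k/s)\to0$, uniformly for $n\le k\le n'$. Summing Lemma 4, and using (c) at the two ends, we obtain

$$\int f(x/s)\,\Pi_{n'}(dx)-\int f(x/s)\,\Pi_n(dx)\to0.$$

By (4), the first integral exceeds a positive constant independent of $\Lambda$, while the second is at most $Cs/w_n\le C/\Lambda$. For large $\Lambda$ this is a contradiction. ∎

THEOREM 4. *Suppose that (I)–(IV) and (A) hold. There are constants $s_n>0$ for which $x_n/s_n$ has a nondegenerate limit law if and only if $w$ is regularly varying at $0$ and the limits $l_\pm=\lim_{t\to0}w_\pm(t)/w(t)$ exist.*

*The index $\vartheta$ of $w$ then lies in $[0,1]$, and $x_n/w_n$ converges in the distance $d$ to the law with density*

$$\mathrm{const}\cdot\exp\{-(|z|/l_\pm)^{1/\vartheta}\},\qquad\pm z>0. \tag{9}$$

*For $\vartheta=0$ this means the uniform law on $[-l_-,l_+]$. A side with $l_\pm=0$ carries no mass. The limit is normal if and only if $U(ux)/U(x)\to u^2$ as $x\to0$, for every real $u$.*

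PROOF. By Theorem 2 we may replace $\mathcal L(x_n)$ by $\Pi_n$. If the stated conditions hold, then $0\le\vartheta\le1$ by Lemma 1, and $w_\pm(ta_n)/w_n\to l_\pm t^\vartheta$. Inverting, we see that $U(w_nz)/a_n$ converges almost everywhere to the exponent in (9), with its sign reversed. Dominated convergence, justified by (4), gives convergence of the densities in $L^1$.

Conversely, suppose that a nondegenerate limit exists. By (4), $s_n/w_n$ is bounded away from $0$ and $\infty$. The functions $\Phi_n(z)=U(s_nz)/a_n$ are monotone on each half-line. So every subsequence has a further subsequence along which they converge almost everywhere to some $\Phi_*$ with values in $[0,\infty]$. By (4), the limit law has density $e^{-\Phi_*}/Z_*$.

By Lemma 1(ii), $\min\{\Phi_*(z),\Phi_*(-z)\}\le C|z|$ for small $z$. Hence $1/Z_*$ is the essential supremum of the limit density. The limit law therefore determines $\Phi_*$, and the whole sequence converges.

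Passing to inverses, we get $w_\pm(ta_n)/s_n\to v_\pm(t)$ at the continuity points of two nondecreasing functions $v_\pm$. Their maximum $v$ is positive and finite on $(0,\infty)$. Fix a common continuity point $t_0$. For small $a$, choose $n$ with $t_0a_{n+1}<a\le t_0a_n$. Monotonicity and $a_{n+1}/a_n\to1$ give, as $a\to0$,

$$\frac{w_\pm(a)}{w(a)}\to\frac{v_\pm(t_0)}{v(t_0)},\qquad\frac{w(ua)}{w(a)}\to\frac{v(ut_0)}{v(t_0)},$$

the latter for all but countably many $u>0$. By the characterization theorem for regular variation [19, Theorem 1.4.1], $w$ is regularly varying.

Finally, (9) is normal exactly when $\vartheta=\frac12$ and $l_+=l_-=1$. Inverting these relations [19, Theorem 1.5.12] gives the stated condition on $U$. ∎

COROLLARY. *Suppose that (I)–(IV) hold, $\gamma<1$ and $0<\alpha_1<\infty$. Then $a_n^{-1/2}x_n$ converges in law to $N(0,\sigma^2/(2\alpha_1))$ if and only if*

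$$U(x)\sim\alpha_1x^2/2\qquad(x\to0). \tag{10}$$

*The convergence is then in total variation under (IVb), and all moments converge under (V).*

PROOF. Since $\gamma<1$, we have $\sqrt{a_n}=o(\rho_n)$. So (10) implies (A), and Theorems 2 and 4 apply. Conversely, the convergence implies (b) of Theorem 3, and hence (A). By Theorem 4, $w_+\sim w_-$ and $x_n/w_n\to N(0,\frac12)$. Comparing scales gives $w_\pm(t)^2\sim2t/\alpha_1$, which is (10). ∎

**5. Second case.** Under (B), the step size changes appreciably while the process relaxes, and by Theorem 3 the law $\Pi_n$ is no longer the right approximation. The criterion for normality is nevertheless the same.

THEOREM 5. *Suppose that (I)–(IV) and (B) hold. Then $\sqrt n\,x_n$ has a nondegenerate centered normal limit if and only if $U(x)\sim\alpha_1x^2/2$ for some $\alpha_1$. In that case $2c\alpha_1>1$, and the limit is*

$$N\Big(0,\ \frac{\sigma^2c^2}{2c\alpha_1-1}\Big).$$

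*The convergence is in total variation under (IVb), and all moments converge under (V).*

PROOF. Put $z_k=x_k/\rho_k$ and $b_k(z)=\sqrt k\,M(\rho_kz)$. The $z_k$ are tight by Lemma 3. On each compact interval, $|b_k(z)|\le C|z|$ for large $k$, with $C$ independent of the interval.

Let $f\in C_c^\infty$. Apply Lemma 4 with $s=\rho_k$ to the function $f(z\sqrt{1+1/k})$. This gives

$$Ef(z_{k+1})-Ef(z_k)=k^{-1}\{E[f''+(z/2-b_k)f'](z_k)+o(1)\}. \tag{1}$$

Under (IVb), $\rho_n$ is a smooth scale. To see this, use (3.8) with $N=\lfloor tn\rfloor$, $t\le\frac12$, and $I=[-R\rho_n,R\rho_n]$. By (3.4), $\limsup_nQ$ is small for large $R$, uniformly in $t$. Let in turn $v\to0$, $t\to0$ and $R\to\infty$.

*Sufficiency.* Suppose $U(x)\sim\alpha_1x^2/2$. Then $2c\alpha_1>1$ by (B). The functions $\phi_k=(b_k-c\alpha_1z)f'$ are uniformly bounded, have a common compact support, and tend weakly to $0$. We claim that $E\phi_k(z_k)\to0$.

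Under (IVa), the monotone density theorem [19, Sec. 1.7] gives $M(x)\sim\alpha_1x$, so $\phi_k\to0$ uniformly. Under (IVb), since the scale is smooth, we may replace $\phi_k$ by its moving average over a short fixed interval, at an arbitrarily small cost. This average tends to $0$ uniformly. The claim follows.

Thus (1) holds with
$$\mathcal Af=f''-(c\alpha_1-\tfrac12)zf'$$
inside the expectation on the right. By tightness and (1), every subsequence has a further subsequence along which $\mathcal L(z_{\lfloor ne^t\rfloor})$ converges for all $t\le0$. The limits $\mu_t$ form a tight, weakly continuous family satisfying
$$\frac{d}{dt}\mu_t(f)=\mu_t(\mathcal Af).$$

By density, this equation extends to Schwartz functions. That class is preserved by the Ornstein–Uhlenbeck semigroup $e^{t\mathcal A}$, so $\mu_0(f)=\mu_{-T}(e^{T\mathcal A}f)$. Let $T\to\infty$. By tightness, $\mu_0$ is the invariant law $N(0,2/(2c\alpha_1-1))$.

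Since $\sqrt n\,x_n=cz_n$ and $\sigma^2=2$, this is the asserted limit. Convergence in total variation follows from the last remark of Section 3, and convergence of moments from Lemma 3.

*Necessity.* Suppose $z_k\to N(0,v)$, and let $\varphi$ be the limit density. Under (IVb) the convergence is in total variation. Under (IVa), $b_kf'$ is within $o(1)$ of a function of uniformly bounded variation. In either case the expectation on the right of (1) equals $e_k+o(1)$, where

$$e_k=\int(z/v+z/2-b_k(z))\,f'(z)\varphi(z)\,dz.$$

Summing (1), we get $\sum_{n\le k\le(1+t)n}e_k/k\to0$ for each $t>0$.

The primitives $\Phi_k(z)=\int_0^zb_k=U(\rho_kz)/a_k$ satisfy $\Phi_k(z)=(k/n)\Phi_n(z\sqrt{n/k})$. Integration by parts therefore gives $|e_k-e_n|\le Ct$ for $n\le k\le(1+t)n$ and $t\le1$. It follows that $e_n\to0$.

Let $b$ be any local weak-star limit point of the $b_k$. As $f$ was arbitrary, $(z/v+z/2-b)\varphi$ is constant almost everywhere. The constant is $0$, because $|b(z)|\le C|z|$. Hence $\Phi_k(\pm1)\to\frac12(1/v+\frac12)$. Since $U$ is monotone on each half-line and $\rho_{k+1}/\rho_k\to1$, we conclude that $U(x)\sim\alpha_1x^2/2$, with $c\alpha_1=1/v+\frac12$. ∎

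**6. Examples.** In (a)–(e) we specify $M$ near $0$ and assume (I) and (III). Only (a) needs (IVb); the others satisfy (IVa).

(a) Let $M(x)=x(2+\sin(1/x))$. Then $M'(0)$ does not exist, but $U(x)=x^2+O(|x|^3)$. Under (IVb), Chung's normal limit holds in total variation with $\alpha_1=2$, for every $\gamma<1$, and for $\gamma=1$ if $c>\frac12$.

(b) Let $M(x)=x\log(1/|x|)$ and $a_n=c/n$. For every $c>0$, $(n\log n)^{1/2}x_n$ tends in law to $N(0,c\sigma^2)$.

(c) Let $M(x)=\operatorname{sgn}(x)/\log(1/|x|)$. For every $\gamma$, the limit of $x_n/w_n$ is the two-sided exponential law.

(d) Let $M(x)=\operatorname{sgn}(x)e^{-1/|x|}$. For $\gamma\le\frac12$, $\gamma x_n\log n$ tends to the uniform law on $[-1,1]$. For $\gamma>\frac12$ the approximation by $\Pi_n$ fails.

(e) Let $M(x)=x(2+\sin\log|x|)$ and $\gamma<1$. This function is increasing and Lipschitz, but $U$ is not regularly varying. No scaling of $x_n$ has a nondegenerate limit, although Theorem 2 describes its law for all large $n$.

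The next two examples, with $\gamma<1$, concern the hypotheses.

(f) *Assumption (IV) cannot be omitted.* Let the errors be $\pm1$ with equal probabilities. Let $\mathcal E$ be the countable set of states reachable when $M(x)=x$. Redefine $M(x)=2x$ off $\mathcal E$. Then (I)–(III) and (A) hold, and the process is unchanged. The limiting variance of $a_n^{-1/2}x_n$ is $\frac12$, whereas $\Pi_n$ gives $\frac14$.

(g) *For total variation, an absolutely continuous component of the errors is not enough, even if $M'(0)=1$.* Let the errors be i.i.d., with finite variance and a singular part of mass $\varsigma>0$. Choose $n_j$ so sparse that the sets
$$A_j=\{x:\ j^{-1}\le a_{n_j}^{-1/2}|x|\le j\}$$
are disjoint, lie in $[-\frac12,\frac12]$, and shrink to $0$. Put $M(x)=x$ outside these sets. On $A_j$, choose $M$ measurably so that $|M(x)-x|\le x^2$ and $x-a_{n_j}M(x)$ is rational. By the corollary, $P(x_{n_j}\in A_j)\to1$. Hence $\mathcal L(x_{n_j+1})$ has a singular part of mass at least $\varsigma-o(1)$.

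**7. Consequences.** For a constant starting point, the hypotheses of Chung's Theorem 6 imply (I)–(III), (IVa), (V) and (4.10). So that theorem is contained in our corollary, which also removes his restriction on the exponent of the steps. His Theorem 9 is contained in Theorem 5 in the same way. In both cases the quantity that fixes the limiting variance is $\lim_{x\to0}2U(x)/x^2$, and under our assumptions the existence of this limit is necessary as well as sufficient.

Chung also left open whether the moments have a definite order when the observations are bounded and $a_n=c/n$. Under the assumptions on $M$ and the errors in his Theorem 6, our Theorem 5 shows that
$$n^{r/2}E|x_n|^r\to E|G|^r,\qquad G\sim N\big(0,\ \sigma^2c^2/(2c\alpha_1-1)\big),$$
for every $r>0$, as soon as $2c\alpha_1>1$. The tail estimate behind this, at the end of Lemma 3, is a weak form of the kind of bound studied by Komlós and Révész [20], and we claim no novelty for that step.

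## REFERENCES

[1] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.* 22 (1951), 400–407.

[2] K. L. Chung, "On a stochastic approximation method," *Ann. Math. Statist.* 25 (1954), 463–483.

[3] J. L. Hodges, Jr. and E. L. Lehmann, "Two approximations to the Robbins–Monro process," *Proc. Third Berkeley Symp.*, Vol. 1 (1956), 95–104.

[4] D. L. Burkholder, "On a class of stochastic approximation processes," *Ann. Math. Statist.* 27 (1956), 1044–1059.

[5] J. Sacks, "Asymptotic distribution of stochastic approximation procedures," *Ann. Math. Statist.* 29 (1958), 373–405.

[6] V. Fabian, "On asymptotic normality in stochastic approximation," *Ann. Math. Statist.* 39 (1968), 1327–1332.

[7] P. Major and P. Révész, "A limit theorem for the Robbins–Monro approximation," *Z. Wahrsch. Verw. Gebiete* 27 (1973), 79–86.

[8] G. D. Kersting, "A weak convergence theorem with application to the Robbins–Monro process," *Ann. Probab.* 6 (1978), 1015–1025.

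[9] Z. Chen, S. Mou and S. T. Maguluri, "Stationary behavior of constant stepsize SGD type algorithms: an asymptotic characterization," *Proc. ACM Meas. Anal. Comput. Syst.* 6 (2022).

[10] Z. Wang, Y. Wang, I. Narang, F. Wang, Y. Wang and S. T. Maguluri, "Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds," arXiv:2602.13960.

[11] J. Zhang, C. Mao and D. Mukherjee, "Scaling limits of constant-stepsize SGD at flat minima," arXiv:2607.16384.

[12] Y. Zhang and Q. Xie, "Steady-state convergence of stochastic approximation," arXiv:2609.14922.

[13] V. Konakov, E. Mammen and L. Huang, "Local limit theorems and strong approximations for Robbins–Monro procedures," arXiv:2304.10673.

[14] S. T. Kong and R. Srikant, "Finite-sample Wasserstein error bounds and concentration inequalities for nonlinear stochastic approximation," arXiv:2602.02445.

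[15] E. Rio, "Moment inequalities for sums of dependent random variables under projective conditions," *J. Theoret. Probab.* 22 (2009), 146–163.

[16] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, Academic Press, 1971, 233–257.

[17] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Information and Control* 2 (1959), 101–112.

[18] M. Fukushima, Y. Oshima and M. Takeda, *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed., de Gruyter, 2011.

[19] N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation*, Cambridge University Press, 1987.

[20] J. Komlós and P. Révész, "On the rate of convergence of the Robbins–Monro method," *Z. Wahrsch. Verw. Gebiete* 25 (1972), 39–47.
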